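\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb}

\newcommand{\C}{\mathbb C}
\newcommand{\rH}{\mathrm H}
\newcommand{\cB}{\mathcal B}
\newcommand{\cE}{\mathcal E}
\newcommand{\cK}{\mathcal K}
\newcommand{\cT}{\mathcal T}
\newcommand{\ii}{\mathbf i}
\newcommand{\ee}{\mathbf e}
\newcommand{\vv}{\mathbf v}
\newcommand{\x}{\mathbf x}
\newcommand{\y}{\mathbf y}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\proof}{\textbf{Proof.\ }}
\newcommand{\qed}{\hspace*{\fill}$\Box$\par\medskip}
\newtheorem{theo}{Theorem}[section]
\newtheorem{prob}[theo]{Problem}
\newtheorem{lemma}[theo]{Lemma}
\newtheorem{corol}[theo]{Corollary}
\numberwithin{equation}{section}

\begin{document}
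\title{On the uniqueness threshold in Schr\"odinger's bridge problem\\ for positive quantum channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Friedland scaled a positive quantum channel $Q$ on $n\times n$ matrices to a channel that sends one given positive definite density matrix $\alpha$ to another one, $\beta$. The scaling comes from a fixed point of a nonlinear map. He proved that this point is unique for $\alpha,\beta$ in an unspecified neighborhood of $\frac1nI_n$. We determine how far uniqueness extends, in terms of Birkhoff's contraction coefficient $\tau(Q)$ and the entropy deficit $\delta(\beta)=\log n+\tr\beta\log\beta$.

For every such pair $\alpha,\beta$, the threshold $\tau_*$ below which all positive channels have a unique fixed point satisfies $1/\tau_*=\sqrt{2\delta(\beta)/\pi}+O(1)$. Hence the threshold for all pairs at once is $(1+o(1))\sqrt{\pi/(2\log n)}$. We also prove uniqueness whenever $\delta(\alpha),\delta(\beta)\le c(1/\tau(Q)-1)^2$. Examples in every dimension $n\ge2$ show that, as a bound in terms of $\tau(Q)$, this is optimal up to the absolute constant $c$.
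\end{abstract}

\section{Introduction}
Schr\"odinger \cite{Sch31} asked how a random evolution should be modified in order to fit prescribed initial and final distributions. For a finite Markov chain this is a question on diagonal scaling of a stochastic matrix. If the matrix is positive, then every pair of positive probability vectors gives exactly one scaled matrix. See \cite{Sin64} for uniform vectors and \cite{GP15,Fri17} for general ones. This paper is about how much of this uniqueness remains for quantum channels.

We use the notation of \cite{Fri17} and assume that $n\ge2$. The sets of hermitian, positive semi-definite and positive definite $n\times n$ matrices are $\rH_n,\rH_{n,+},\rH_{n,++}$. An additional subscript $1$ means trace one. Eigenvalues are ordered as $\lambda_1\ge\dots\ge\lambda_n$. A completely positive operator $Q(X)=\sum_iA_iXA_i^*$ on $\C^{n\times n}$ has the dual $Q'(X)=\sum_iA_i^*XA_i$. It is a quantum channel if $Q'(I)=I$, and it is \emph{positive} if $Q(\rH_{n,+,1})\subset\rH_{n,++}$. Its scalings are the operators $R(X)=SQ(TXT^*)S^*$ with $S,T$ invertible. A \emph{bridge} from $\alpha$ to $\beta$ is a scaling $R$ which is a quantum channel and satisfies $R(\alpha)=\beta$.

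Let $Q$ be a positive quantum channel and $\alpha,\beta\in\rH_{n,++,1}$. For $\alpha=\beta=\frac1nI$ a bridge was found by Gurvits \cite{Gur04} and by Georgiou and Pavon \cite{GP15}. Friedland \cite{Fri17} obtained one for all $\alpha,\beta$ from a fixed point of the self-map
\begin{equation}\label{defPhi}
\Phi_{\alpha,\beta}=D_\alpha\circ Q'\circ D_\beta\circ Q,\qquad D_\alpha(X)=\frac{X^{-1/2}\alpha X^{-1/2}}{\tr X^{-1}\alpha},
\end{equation}
of $\rH_{n,+,1}$. By \cite[Theorem 5.1]{Fri17}, the fixed point is unique and attracting if $\alpha,\beta$ are close enough to $\frac1nI$. (A fixed point is \emph{attracting} if the iterates of all nearby points converge to it.) The proof is perturbative and gives no size for the neighborhood. Uniqueness for general $\alpha,\beta$ is posed there as an open problem.

Later Franks \cite{Fra18} characterized the completely positive operators that can be approximately scaled to given marginals, and gave an algorithm based on triangular scalings. Aw and Sidajaya \cite{AS26} related another choice of a bridge to the Petz recovery map. These works use normalizations different from \eqref{defPhi}. We know of no published estimate for the region in which $\Phi_{\alpha,\beta}$ has one fixed point.

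The proof for uniform marginals rests on the Hilbert metric
\[\dist(X,Y)=\log\lambda_1(XY^{-1})-\log\lambda_n(XY^{-1}).\]
Let $\Delta(Q)$ be the diameter of $Q(\rH_{n,+,1})$ in this metric. Birkhoff's theorem \cite{Bir57} states that $Q$ contracts the metric by the factor
\[\tau(Q)=\tanh\tfrac14\Delta(Q)\in[0,1).\]

\begin{prob}\label{prob}
For given $\alpha,\beta$, which bounds on $\tau(Q)$ force $\Phi_{\alpha,\beta}$ to have a unique fixed point? For given $\tau(Q)$, how large can the neighborhood in Friedland's theorem be taken?
\end{prob}

Both answers are expressed by the entropy deficit
\[\delta(\beta)=\log n+\tr\beta\log\beta\in[0,\log n).\]
Let $\tau_*(\alpha,\beta)$ be the infimum of $\tau(Q)$ over the positive quantum channels for which $\Phi_{\alpha,\beta}$ has more than one fixed point. We put $\tau_*(\alpha,\beta)=1$ if there is no such channel. Let $\tau_{n,d}$ be the infimum of $\tau_*(\alpha,\beta)$ over $\alpha,\beta\in\rH_{n,++,1}$ with $\delta(\alpha),\delta(\beta)\le d$, and let $\tau_n$ be the infimum over all pairs.

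\begin{theo}\label{main}
Let $n\ge2$.
\begin{enumerate}
\item For all $\alpha,\beta\in\rH_{n,++,1}$,
\[\sqrt{\tfrac2\pi\delta(\beta)}-3\le\frac1{\tau_*(\alpha,\beta)}\le\sqrt{\tfrac2\pi\delta(\beta)}+10.\]
In particular, $\tau_n=(1+o(1))\sqrt{\pi/(2\log n)}$ as $n\to\infty$.
\item There is an absolute constant $C$ such that for all $d\in(0,\log n)$,
\[\frac{\sqrt d}{35}\le\frac1{\tau_{n,d}}-1\le C\sqrt d.\]
\end{enumerate}
\end{theo}

Thus no positive bound on $\tau(Q)$ that is independent of the dimension guarantees uniqueness for all marginals. In particular Friedland's question has a negative answer. On the other hand, his theorem holds on an entropy ball of radius $c(1/\tau(Q)-1)^2$ in every dimension, and this order cannot be improved. The same proofs give Theorem \ref{main} for the bridges with positive definite $S$ and $T$, which are the ones proposed in \cite[Conjecture 1]{GP15}.

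The cause of non-uniqueness is the derivative of the matrix square root in \eqref{defPhi}. It contains a matrix analog of the conjugate function, as in \cite{GK70,Kah73,Dav88}. The entropy and the constant $\frac2\pi$ correspond to Zygmund's $L\log L$ inequality with the constant of Pichorides \cite{Pic72}. We prove the matrix inequalities of this kind that we need.

The paper is arranged as follows. In \S\ref{sec:prelim} we compute the Jacobian of the bridge map. In \S\ref{sec:strong} we prove uniqueness and global convergence when $\tau(Q)$ is small. In \S\ref{sec:near} we treat every positive channel and marginals of small entropy deficit, by an energy estimate in place of the Hilbert metric. In \S\ref{sec:ex} we construct the matching examples. In \S\ref{sec:thr} we deduce Theorem \ref{main} and find the order of the Frobenius radius in Friedland's theorem.

\section{Preliminary results on the bridge map}\label{sec:prelim}
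We write $\|X\|_q$ for the Schatten $q$-norm, $\|X\|$ for the spectral norm, $[X,Y]=XY-YX$, and $\osc H=\lambda_1(H)-\lambda_n(H)$ for $H\in\rH_n$. Standard inequalities for singular values and Schatten norms can be found in \cite{Bha97}. Throughout, $\alpha,\beta\in\rH_{n,++,1}$.

For a positive completely positive operator $Q$ let $\cK(Q)=Q(\rH_{n,+}\setminus\{0\})$. This is a convex cone in $\rH_{n,++}$ with a compact set of rays. Put
\[\theta(Q)=e^{\Delta(Q)}=\Big(\frac{1+\tau(Q)}{1-\tau(Q)}\Big)^2.\]
For $V,V_1\in\rH_{n,++}$ the number $\lambda_1(VV_1^{-1})$ is the maximum of $\tr VY/\tr V_1Y$ over $Y\in\rH_{n,+,1}$. Hence $\theta(Q)$ is the least constant $\theta$ such that
\begin{equation}\label{cross}
\tr(Q(X)Y)\,\tr(Q(X_1)Y_1)\le\theta\,\tr(Q(X)Y_1)\,\tr(Q(X_1)Y)
\end{equation}
for all $X,X_1,Y,Y_1\in\rH_{n,+}$. So $Q$, $Q'$ and all their scalings have the same $\theta$.

We introduce a parameter $\gamma\in\rH_{n,++}$ in order to cover the normalizations of \cite{Fri17} and \cite{GP15} together. For $V\in\rH_{n,++}$ let
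\begin{equation}\label{defE}
N=(\gamma^{1/2}V\gamma^{1/2})^{1/2},\qquad M=\gamma^{-1/2}N,\qquad E_{\beta,\gamma}(V)=(M^*)^{-1}\beta M^{-1}.
\end{equation}
Then $V=MM^*$ and $\tr VE_{\beta,\gamma}(V)=1$. The map $E_{\beta,\gamma}$ is smooth and homogeneous of degree $-1$. For a positive quantum channel $Q$ define
\[\Phi_{\alpha,\beta,\gamma}=D_\alpha\circ Q'\circ E_{\beta,\gamma}\circ Q,\qquad
\Psi=Q\circ E_{\alpha,I}\circ Q'\circ E_{\beta,\gamma}.\]
Thus $\Phi_{\alpha,\beta,I}=\Phi_{\alpha,\beta}$. Write $\Phi_{\alpha,\beta,\gamma}=f\circ Q$. Then $Q\circ f$ is the map $V\mapsto\Psi(V)/\tr\Psi(V)$. Hence $Q$ gives a bijection between the fixed points of $\Phi_{\alpha,\beta,\gamma}$ and the fixed rays of $\Psi$. Convergence of iterates passes from the rays to $\Phi_{\alpha,\beta,\gamma}$, because $(f\circ Q)^{m+1}=f\circ(Q\circ f)^m\circ Q$.

Suppose that $\Psi(V)=\lambda V$, and let $Z=Q'(E_{\beta,\gamma}(V))$. Then
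\[\lambda=\tr\Psi(V)E_{\beta,\gamma}(V)=\tr ZE_{\alpha,I}(Z)=1.\]
Therefore the operator
\begin{equation}\label{hatQ}
\hat Q(X)=M^{-1}Q(Z^{-1/2}XZ^{-1/2})(M^*)^{-1}\quad\text{satisfies}\quad \hat Q(\alpha)=I,\ \ \hat Q'(\beta)=I.
\end{equation}
So $S=\beta^{1/2}M^{-1}$ and $T=Z^{-1/2}$ define a bridge. For $\gamma=I$ it is the bridge of \cite{Fri17}. For $\gamma=\beta$ the matrix $S$ is the unique positive definite solution of $SVS=\beta$, and $E_{\beta,\beta}(V)=S^2$. Hence the fixed points of $\Phi_{\alpha,\beta,\beta}$ correspond to the positive definite pairs $(S,T)$ that define a bridge, up to $(tS,t^{-1}T)$.

Let $N\in\rH_{n,++}$ have eigenvalues $\nu_i$. Define $\cT_NX$ as the solution $Y$ of $NY+YN=[N,X]$. In an orthonormal eigenbasis of $N$,
\[(\cT_NX)_{ij}=\frac{\nu_i-\nu_j}{\nu_i+\nu_j}X_{ij}.\]
So $\cT_N$ maps hermitian matrices to skew-hermitian ones, and
\begin{equation}\label{Tbasic}
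\tr(X\cT_NY)=-\tr(Y\cT_NX),\qquad\|\cT_NX\|_2\le\|X\|_2.
\end{equation}
For $H\in\rH_n$ put
\begin{equation}\label{defL}
K=\tfrac12(H+\cT_NH),\qquad L_{N,\beta}(H)=K\beta+\beta K^*=\tfrac12(H\beta+\beta H)+\tfrac12[\cT_NH,\beta].
\end{equation}
Note that $L_{N,\beta}(I)=\beta$ and $\tr L_{N,\beta}(H)=\tr\beta H$.

\begin{lemma}\label{Tlem}
Let $N\in\rH_{n,++}$ and $H\in\rH_n$, and let $K$ be given by \eqref{defL}.
\begin{enumerate}
\item $KN=NK^*$, and $K$ has real spectrum.
\item $\|\cT_NH\|\le\frac12\big(\lambda_1(N)/\lambda_n(N)-1\big)\|H\|$.
\item $\|K\|_q\le2q\|H\|_q$ for every even integer $q\ge2$.
\end{enumerate}
\end{lemma}
\proof \emph{1}. The matrix $KN$ has entries $\frac{\nu_i\nu_j}{\nu_i+\nu_j}H_{ij}$, so it is hermitian. The matrix $K$ is similar to $N^{-1/2}(KN)N^{-1/2}$.

\emph{2}. Use $\cT_NH=\int_0^\infty e^{-sN}[N,H]e^{-sN}ds$ and $\|[N,H]\|\le(\osc N)\|H\|$.

\emph{3}. This is a form of Matsaev's inequality \cite{GK70}, and we use the even power argument of M.~Riesz. Write $\cT_NH=\ii A$. Take an orthonormal basis in which $H+\ii A$ is triangular. Its diagonal is real by part \emph{1}, so it is the diagonal of $H$. Let $H_0$ be $H$ with the diagonal removed. Then $\|H_0\|_q\le2\|H\|_q$ and $\tr(H_0+\ii A)^q=0$. Expand the power and apply H\"older's inequality to all terms except $\tr(\ii A)^q$. This gives $2\|A\|_q^q\le(\|A\|_q+\|H_0\|_q)^q$. Hence $\|A\|_q\le\|H_0\|_q/(2^{1/q}-1)\le3q\|H\|_q$.\qed

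\begin{lemma}\label{Jac}
In the notation \eqref{defE}, the derivative of $E_{\beta,\gamma}$ at $V$ in the direction $MHM^*$ is $-(M^*)^{-1}L_{N,\beta}(H)M^{-1}$. If $\Psi(V)=V$, then the derivative of $\Psi$ at $V$ is $MHM^*\mapsto MJ(H)M^*$, where
\begin{equation}\label{defJ}
J=(\hat Q\circ L_{Z^{1/2},\alpha})\circ(\hat Q'\circ L_{N,\beta}).
\end{equation}
Moreover $J(I)=I$ and $\tr\beta J(H)=\tr\beta H$.
\end{lemma}
\proof Differentiating $N^2=\gamma^{1/2}V\gamma^{1/2}$ gives $N\dot N+\dot NN=NHN$. So $\dot N=KN=NK^*$ and $\dot M=MK^*$. The derivative of $M^{-1}$ is $-K^*M^{-1}$, which proves the first claim. The others follow from the chain rule and \eqref{hatQ}.\qed

Thus the Jacobian of the map induced by $\Psi$ on rays is similar, at a fixed ray, to the restriction of $J$ to $\{H\in\rH_n:\tr\beta H=0\}$.

\section{Uniqueness of fixed points for strongly contracting channels}\label{sec:strong}
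The entropy enters through the following bound, which is uniform in $N$.

\begin{lemma}\label{LlogL}
Let $N\in\rH_{n,++}$, $H\in\rH_n$ and $\|H\|\le1$. Then
\[1+\tfrac12\|[\cT_NH,\beta]\|_1\le\Big(\sqrt{\tfrac2\pi\delta(\beta)}+3\Big)^2.\]
\end{lemma}
\proof We first bound $\|\cT_NP\|_1$ for an orthogonal projection $P$ of rank $m\ge1$. As in the theory of Volterra operators \cite{GK70}, we use a determinant. Write $\cT_NP=\ii B$. The eigenvalues of $P+\ii B$ are real by Lemma \ref{Tlem}. They lie in the numerical range, so they are nonnegative, and their sum is $m$.

For $s,x\ge0$ the matrix $I+xP+\ii sB$ has a positive definite hermitian part, and so does its inverse. Hence
\[\frac{\partial}{\partial x}\log|\det(I+xP+\ii sB)|=\Re\tr P(I+xP+\ii sB)^{-1}\ge0.\]
Together with the arithmetic-geometric mean inequality this yields
\[\ell(s):=\log|\det(I+\ii sB)|\le\log\det(I+s(P+\ii B))\le n\log\Big(1+\frac{sm}n\Big)\le sm.\]
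Also $\ell(s)=\frac12\sum_j\log(1+s^2\lambda_j(B)^2)\le\frac12s^2m$ by \eqref{Tbasic}. Recall that $\int_0^\infty\log(1+s^2b^2)s^{-2}ds=\pi|b|$ and $\int_1^\infty\log(1+s)s^{-2}ds=2\log2$. Splitting the integral at $1$ and $n/m$ we get
\begin{equation}\label{TP}
\|\cT_NP\|_1=\frac2\pi\int_0^\infty\frac{\ell(s)}{s^2}\,ds\le\frac2\pi m\Big(\frac12+\log\frac nm+2\log2\Big).
\end{equation}

Let $\cT_NH=\ii A$, and let $\sigma_1\ge\dots\ge\sigma_n$ be the singular values of $A$. Then $\sum_{j\le m}\sigma_j=\tr A(P_1-P_2)$ for two orthogonal projections whose ranks add up to $m$. By \eqref{Tbasic} this is at most $\|\cT_NP_1\|_1+\|\cT_NP_2\|_1$. By \eqref{TP} and the concavity of $x\log(n/x)$,
\[\sum_{j\le m}\sigma_j\le\frac2\pi m\Big(\log\frac nm+\frac12+3\log2\Big)\le\sum_{j\le m}\Big(\frac2\pi\log\frac nj+2\Big).\]
Put $\beta_j=\lambda_j(\beta)$ and $h=\sum_j\beta_j\log(n/j)$. Summation by parts gives
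\[\tfrac12\|[\cT_NH,\beta]\|_1\le\|A\beta\|_1\le\sum_j\sigma_j\beta_j\le\tfrac2\pi h+2.\]

It remains to compare $h$ with $\delta(\beta)$. For $0<p<1$ Jensen's inequality gives
\[ph-\delta(\beta)=\sum_j\beta_j\log\frac{(n/j)^p}{n\beta_j}\le\log\Big(\frac1n\sum_j(n/j)^p\Big)\le\log\frac1{1-p}.\]
Take $p=h/(1+h)$. Then $h-1\le\delta(\beta)+\log(1+h)\le\delta(\beta)+\sqrt h$, so $\sqrt h\le\sqrt{\delta(\beta)}+2$. Hence $\frac2\pi h+3\le(\sqrt{2\delta(\beta)/\pi}+3)^2$.\qed

\begin{lemma}\label{Lip}
Let $Q$ be a positive completely positive operator, not necessarily a channel, and let $\theta=\theta(Q)$. Assume that $1+\frac12\|[\cT_NH,\beta]\|_1\le g$ for all $H\in\rH_n$ with $\|H\|\le1$, and all $N$ that arise in \eqref{defE} from some $V\in\cK(Q)$. Then $F=Q'\circ E_{\beta,\gamma}$ satisfies
\[\dist(F(V_0),F(V_1))\le\tfrac14\theta(\theta-1)g\,\dist(V_0,V_1)\quad\text{for }V_0,V_1\in\cK(Q).\]
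\end{lemma}
\proof Let $V_s=(1-s)V_0+sV_1\in\cK(Q)$. For nonzero $\x,\y\in\C^n$ put
\[\phi(s)=\log\x^*F(V_s)\x-\log\y^*F(V_s)\y.\]
The distance to be bounded is the maximum of $\phi(1)-\phi(0)$ over $\x,\y$.

Fix $s$, let $M,N$ correspond to $V_s$, and let $H=M^{-1}(V_1-V_0)(M^*)^{-1}$. Let $X$ and $Y$ be the multiples of $M^{-1}Q(\x\x^*)(M^*)^{-1}$ and $M^{-1}Q(\y\y^*)(M^*)^{-1}$ with $\tr X\beta=\tr Y\beta=1$. Put $A=X-Y$. Lemma \ref{Jac} gives $\phi'(s)=-\tr AL_{N,\beta}(H)$.

The mutual distances of $X,Y,I$ are at most $\log\theta$. As $\lambda_n(Y)\le1$, we have $\|Y\|\le\theta$. Also $pY\preceq X\preceq qY$ for some $p\le1\le q\le\theta p$. Hence $\osc A\le(q-p)\|Y\|\le\theta(\theta-1)$.

Since $\tr A\beta=0$, the number $\tr AL_{N,\beta}(H)$ does not change when a multiple of $I$ is added to $H$. So in estimating it we may assume that $\|H\|=\frac12\osc H$. The Cauchy--Schwarz inequality and the bound on a variance by the range give
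\[|\tr AH\beta|\le(\tr A^2\beta)^{1/2}\|H\|\le\tfrac12(\osc A)\|H\|.\]
A commutator has trace zero, so $|\tr A[\cT_NH,\beta]|\le\frac12(\osc A)\|[\cT_NH,\beta]\|_1$. By \eqref{defL},
\[|\phi'(s)|\le\tfrac14\theta(\theta-1)g\,\osc H.\]
If $\mu_1\ge\dots\ge\mu_n$ are the eigenvalues of $V_0^{-1}V_1$, then $\lambda_i(H)=(\mu_i-1)/(1+s(\mu_i-1))$. Therefore $\int_0^1\osc H\,ds=\log(\mu_1/\mu_n)=\dist(V_0,V_1)$.\qed

As in \cite{Fri17}, let $a(Q)$ and $b(Q)$ be the smallest and the largest eigenvalue attained on $Q(\rH_{n,+,1})$. Then $\theta(Q)\le(b(Q)/a(Q))^2$.

\begin{theo}\label{strong}
Let $Q$ be a positive quantum channel, $\alpha,\beta\in\rH_{n,++,1}$ and $\gamma\in\rH_{n,++}$. Assume one of the following conditions.
\begin{enumerate}
\item $\tau(Q)\big(\sqrt{2\delta(\beta)/\pi}+10\big)<1$.
\item $\gamma=I$ and $b(Q)\le\frac32a(Q)$.
\end{enumerate}
Then $\Phi_{\alpha,\beta,\gamma}$ has a unique fixed point, and the iterates of every point of $\rH_{n,+,1}$ converge to it.
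\end{theo}
\proof By Banach's theorem it suffices to show that $\Psi$ has a Lipschitz constant $\rho<1$ on the rays of $\cK(Q)$. Write $\theta=\theta(Q)$ and $\tau=\tau(Q)$.

Since $Q$ is a channel, $I\in\cK(Q')$. So $\lambda_1(Z)\le\theta\lambda_n(Z)$ for every $Z\in\cK(Q')$. By part \emph{2} of Lemma \ref{Tlem}, Lemma \ref{Lip} applies to $Q\circ E_{\alpha,I}$ on $\cK(Q')$ with the constant $\frac12(1+\sqrt\theta)$ in place of $g$. If $g$ is admissible for $Q'\circ E_{\beta,\gamma}$, we can therefore take
\[\rho=\Big(\frac{\theta(\theta-1)}4\Big)^2\,\frac{1+\sqrt\theta}2\,g=\frac{\tau^2(1+\tau)^4}{(1-\tau)^9}\,g.\]

\emph{1}. Lemma \ref{LlogL} allows $\sqrt g=\sqrt{2\delta(\beta)/\pi}+3$. Then $\sqrt\rho\le\tau\sqrt g\,(1-\tau)^{-7}\le\tau\sqrt g/(1-7\tau)<1$.

\emph{2}. Here $\theta\le\frac94$, and part \emph{2} of Lemma \ref{Tlem} allows $g=\frac54$. So $\rho\le(\frac{45}{64}\cdot\frac54)^2<1$.\qed

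\section{Uniqueness of fixed points near the uniform density matrix}\label{sec:near}
When $\tau(Q)$ is close to $1$ the bound of Lemma \ref{Lip} gives no contraction. Instead we show that each factor of \eqref{defJ} contracts a norm which combines the Schatten norms of orders $2$, $4$ and $\infty$.

Given $\theta\ge1$, we rescale the trace:
\[\Tr X=\frac\theta n\tr X,\qquad|X|_q=\Big(\frac\theta n\Big)^{1/q}\|X\|_q,\qquad|X|_*=\max(|X|_4,\|X\|).\]
H\"older's inequality holds for these norms, and $|X|_q\le|X|_*$ for $q\ge4$.

\begin{lemma}\label{energy}
There are absolute constants $\eps,C_1>0$ with the following property. Let $\hat Q$ be a positive completely positive operator with $\hat Q(\alpha)=\hat Q'(\beta)=I$, and let $\theta=\theta(\hat Q)$. Assume that $\delta(\alpha),\delta(\beta)\le\eps^2/\theta$. Let $N\in\rH_{n,++}$, let $H\in\rH_n$ satisfy $\tr\beta H=0$, and put $G=\hat Q'(L_{N,\beta}(H))$. Then $\tr\alpha G=0$ and
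\begin{equation}\label{contr}
C_1|G|_2^2+\tfrac34|G|_*^2\le C_1|H|_2^2+\tfrac14|H|_*^2.
\end{equation}
\end{lemma}
\proof First, $\tr\alpha G=\tr L_{N,\beta}(H)=0$. Put $u=|G|_*$ and $w=|H|_*$. Below $\eps\le\frac12$ is small, and $C$ denotes absolute constants that do not depend on $\eps$.

Consider the bilinear form $\cB(X,Y)=\frac1n\Tr X\hat Q'(Y)$. It satisfies
\[\cB(X,n\beta)=\Tr X,\qquad\cB(n\alpha,Y)=\Tr Y,\qquad\cB(n\alpha,n\beta)=\theta.\]
So \eqref{cross} with $X_1=n\alpha$ and $Y_1=n\beta$ gives
\begin{equation}\label{ker}
0\le\cB(X,Y)\le\Tr X\,\Tr Y\quad\text{for }X,Y\in\rH_{n,+}.
\end{equation}

\emph{Step 1: the error terms.} Write $n\beta-I=\sum_{k\ge0}b_k$. Here $b_0$ is the part of $n\beta-I$ on the spectral subspace of $n\beta$ for $(0,2]$. For $k\ge1$, $b_k$ is the part for $(2^k,2^{k+1}]$. Put $b_+=\sum_{k\ge1}b_k\succeq0$.

The function $\varphi(x)=x\log x-x+1$ is at least $\frac14(x-1)^2$ on $(0,2]$, and at least $\frac14x\log x$ on $[2,\infty)$. Since $\Tr\varphi(n\beta)=\theta\delta(\beta)\le\eps^2$, we obtain
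\begin{equation}\label{bdec}
|b_0|_2\le2\eps,\qquad|b_+|_1\le\sum_{k\ge1}k|b_k|_1\le6\eps^2.
\end{equation}
The matrix $n\alpha-I$ has a decomposition with the same bounds.

Let $K$ be as in \eqref{defL}. Lemma \ref{Tlem} gives $|Kb_0|_{4/3}\le|K|_4|b_0|_2\le16\eps w$. For $k\ge1$ we choose the exponent $q=4k$, as in Yano's extrapolation argument \cite{Yan51}. The inequalities of H\"older and Young give
\[|Kb_k|_1\le|K|_q\,\|b_k\|^{1/q}\,|b_k|_1^{1-1/q}\le16kw\big(\eps^{-1}|b_k|_1+\eps^{4k-1}\big).\]
Summing over $k$ we get $|Kb_+|_1\le C\eps w$. Put $Y_1=Kb_++b_+K^*$ and $Y_2=Kb_0+b_0K^*$. Then $nL_{N,\beta}(H)=H+Y_1+Y_2$. So, for all $X$,
\begin{equation}\label{Geq}
\Tr XG=\cB(X,H+Y_1+Y_2),\qquad|Y_1|_1+|Y_2|_{4/3}\le C\eps w.
\end{equation}

\emph{Step 2: the marginals of $\cB$.} Let $X\succeq0$, $\Tr X=1$ and $t=\cB(X,I)$. The functional $\cB(X,\cdot)$ is positive, so $\cB(X,b_0)^2\le t\,\cB(X,b_0^2)$. From $\cB(X,n\beta)=1$, \eqref{ker} and \eqref{bdec} we get $|t-1|\le6\eps^2+2\eps\sqrt t$. For small $\eps$ this forces $\frac12\le t\le2$. The same argument applies in the other variable. Hence
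\begin{equation}\label{marg}
\cB(X,I),\ \cB(I,X)\in[\tfrac12\Tr X,\,2\Tr X]\quad\text{for }X\in\rH_{n,+}.
\end{equation}
The values of $\cB$ on pairs of spectral projections are nonnegative. So the scalar H\"older inequality and \eqref{marg} give
\begin{equation}\label{hold}
|\cB(X,Y)|\le2|X|_q|Y|_{q'}\quad\text{for }X,Y\in\rH_n,\quad1\le q\le\infty,\quad\tfrac1q+\tfrac1{q'}=1.
\end{equation}

\emph{Step 3: the energy.} Let $G=\sum_ig_iP_i$ and $H=\sum_jh_j\Pi_j$ be the spectral decompositions. Put
\[p_{ij}=\cB(P_i,\Pi_j),\quad p_i=\sum_jp_{ij},\quad m=\sum_ip_i,\quad\bar g=\frac1m\sum_ip_ig_i,\quad\cE=\sum_{i,j}p_{ij}(g_i-h_j)^2.\]
By \eqref{marg}, $m\ge\theta/2$. We have $\cE=\cB(G^2,I)+\cB(I,H^2)-2\cB(G,H)$, where
\begin{gather*}
\cB(G^2,I)=|G|_2^2-\cB(G^2,n\beta-I),\qquad\cB(I,H^2)=|H|_2^2-\cB(n\alpha-I,H^2),\\
\cB(G,H)=|G|_2^2-\cB(G,Y_1+Y_2).
\end{gather*}
Estimate the three correction terms by \eqref{hold}, \eqref{bdec} and \eqref{Geq}. This gives
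\begin{equation}\label{Eup}
\cE\le|H|_2^2-|G|_2^2+C\eps(u^2+w^2).
\end{equation}

Since $\tr\alpha G=0$, we have $m\bar g=\cB(G,I)=-\Tr G(n\alpha-I)-\cB(G,n\beta-I)$. Also $|G|_2\le|I|_4|G|_4\le\theta^{1/4}u$. Hence $m|\bar g|\le C\eps(\|G\|+|G|_2)\le C\eps\theta^{1/4}u$, and so
\begin{equation}\label{mean}
|\bar g|\le|\bar gI|_4=\theta^{1/4}|\bar g|\le C\eps u.
\end{equation}

\emph{Step 4: the energy controls $\|G\|$.} Let $X\succeq0$, $\Tr X=1$ and $r_j=\cB(X,\Pi_j)$. By \eqref{cross} and \eqref{marg}, $r_jp_i\le2\theta p_{ij}$ and $\sum_jr_j\le2$. Jensen's inequality in the index $i$ gives
\[m\sum_jr_j(h_j-\bar g)^2\le\sum_{i,j}r_jp_i(h_j-g_i)^2\le2\theta\cE.\]
Hence $|\cB(X,H)|\le2|\bar g|+\sqrt{8\cE}$. By \eqref{ker},
\[|\cB(X,Y_1)|\le|Y_1|_1,\qquad|\cB(X,Y_2)|\le\cB(X,I)^{1/4}\,\cB\big(X,(Y_2^2)^{2/3}\big)^{3/4}\le2|Y_2|_{4/3}.\]
Insert these bounds and \eqref{mean} in \eqref{Geq}, and maximize over $X$:
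\begin{equation}\label{sup}
\|G\|\le\sqrt{8\cE}+C\eps(u+w).
\end{equation}

\emph{Step 5: the energy controls $|G|_4$.} For all indices $i,j,k,l$,
\[(g_i-g_k)^4\le16(g_i-h_l)^2(g_k-h_j)^2+4(g_i-g_k)^2\big((g_i-h_j)^2+(g_k-h_l)^2\big).\]
Indeed, if $|g_i-h_j|$ and $|g_k-h_l|$ are both at most $\frac12|g_i-g_k|$, then the first term on the right suffices. Otherwise the second does.

Multiply by $p_{ij}p_{kl}$ and sum. In the first term use $p_{ij}p_{kl}\le\theta p_{il}p_{kj}$, which follows from \eqref{cross}. With \eqref{marg} and Jensen's inequality we obtain
\[\frac m2|G-\bar gI|_4^4\le m\sum_ip_i(g_i-\bar g)^4\le\sum_{i,k}p_ip_k(g_i-g_k)^4\le16\theta\cE^2+32m\|G\|^2\cE.\]
Thus $|G-\bar gI|_4\le C(\sqrt\cE+\|G\|)$. Together with \eqref{mean} and \eqref{sup} this yields $u\le C\sqrt\cE+C\eps(u+w)$. Square this inequality and use \eqref{Eup}:
\[u^2\le C_1\big(|H|_2^2-|G|_2^2\big)+C_2\eps(u^2+w^2),\]
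with absolute constants $C_1,C_2$. For $C_2\eps\le\frac14$ this is \eqref{contr}.\qed

\begin{theo}\label{near}
Let $\eps$ be the constant of Lemma \ref{energy}. Let $Q$ be a positive quantum channel and $\gamma\in\rH_{n,++}$. If $\alpha,\beta\in\rH_{n,++,1}$ and $\delta(\alpha),\delta(\beta)\le\eps^2/\theta(Q)$, then $\Phi_{\alpha,\beta,\gamma}$ has a unique fixed point, and this point is attracting.
\end{theo}
\proof Consider any fixed ray of $\Psi$. Lemma \ref{energy} applies to the right factor of \eqref{defJ}. After exchanging $\alpha$ with $\beta$ and $\hat Q$ with $\hat Q'$, it applies to the left factor. Hence $J$ strictly decreases the norm $(C_1|H|_2^2+\frac12|H|_*^2)^{1/2}$ of every nonzero $H\in\rH_n$ with $\tr\beta H=0$. So the Jacobian at every fixed ray has spectral radius less than $1$, and every fixed ray is attracting.

We pass from this local statement to a global one by a covering argument, in the spirit of \cite[\S2]{Fri17}. Keep $Q$ and $\gamma$ fixed. For $s\in[0,1]$ let $\alpha_s=\frac{1-s}nI+s\alpha$ and $\beta_s=\frac{1-s}nI+s\beta$. Since $\delta$ is convex, these pairs satisfy the hypothesis. All their fixed rays meet the compact set $Q(\rH_{n,+,1})\subset\rH_{n,++,1}$, and at none of them is $1$ an eigenvalue of the Jacobian. By the implicit function theorem and compactness, the number of fixed rays is finite and locally constant in $s$.

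For $s=0$ both $E_{\alpha_0,I}$ and $E_{\beta_0,\gamma}$ equal $V\mapsto\frac1nV^{-1}$, which is an isometry of the Hilbert metric. So $\Psi$ is a strict contraction by Birkhoff's theorem, and the number of fixed rays is one.\qed

\section{Existence of several fixed points}\label{sec:ex}
Our examples have rank two as linear operators. The bridge map then reduces to a map of an interval, and it is enough to make one fixed point repelling.

\begin{lemma}\label{constr}
Let $\gamma,N\in\rH_{n,++}$, and let $G,H\in\rH_n$ satisfy $\tr\alpha G=\tr\beta H=0$. Denote their extreme eigenvalues by $g_-\le g_+$ and $h_-\le h_+$. Let $s>0$ be such that $1+sg_+h_->0$ and $1+sg_-h_+>0$. Assume that
\begin{equation}\label{Lam}
\Lambda:=s^2\,\tr(\alpha G^2)\,\Big(\tr\beta H^2+\tfrac12\tr\beta[H,\cT_NH]\Big)>1.
\end{equation}
Then there is a positive quantum channel $Q$ with
\begin{equation}\label{thetaex}
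\theta(Q)=\frac{(1+sg_+h_+)(1+sg_-h_-)}{(1+sg_+h_-)(1+sg_-h_+)}
\end{equation}
such that $\Phi_{\alpha,\beta,\gamma}$ has at least three fixed points. They define distinct bridges.
\end{lemma}
\proof By \eqref{Lam} the matrices $G,H$ are nonzero. Hence $g_-<0<g_+$ and $h_-<0<h_+$. Let $G=\sum_ig_i\x_i\x_i^*$ with $\x_1,\dots,\x_n$ orthonormal, and put
\[\hat Q(X)=(\tr X)I+s(\tr GX)H=\sum_i(\x_i^*X\x_i)(I+sg_iH).\]
Each $I+sg_iH$ is positive definite, so $\hat Q$ is completely positive and positive. Its dual is $\hat Q'(Y)=(\tr Y)I+s(\tr HY)G$. Thus $\hat Q(\alpha)=\hat Q'(\beta)=I$. Define
\begin{equation}\label{Qex}
M=\gamma^{-1/2}N,\qquad Z=\hat Q'(M^*M)^{-1},\qquad Q(X)=M\hat Q(Z^{1/2}XZ^{1/2})M^*.
\end{equation}
Then $Q'(I)=I$, so $Q$ is a positive quantum channel.

For density matrices $X,Y$ we have $\tr\hat Q(X)Y=1+sgh$, where $g$ ranges over $[g_-,g_+]$ and $h$ over $[h_-,h_+]$. The ratio of the two products in \eqref{cross} is monotone in each of the four resulting variables. So it is largest at endpoints, which gives \eqref{thetaex}.

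Let $V=MM^*$. The matrices attached to $V$ by \eqref{defE} are our $N$ and $M$. Hence $Q'(E_{\beta,\gamma}(V))=Z$ and $\Psi(V)=V$, and $\hat Q$ is the operator \eqref{hatQ}. The matrix $Z$ commutes with $G$, so $\cT_{Z^{1/2}}G=0$. Therefore
\[\hat Q'(L_{N,\beta}(H))=s\big(\tr\beta H^2+\tfrac12\tr\beta[H,\cT_NH]\big)G,\qquad\hat Q(L_{Z^{1/2},\alpha}(G))=s\tr(\alpha G^2)H.\]
That is, $J(H)=\Lambda H$.

The rays of $\cK(Q)$ are those of $M(I+xH)M^*$ with $x\in[sg_-,sg_+]$, and different $x$ give different rays. So $\Psi$ induces a smooth self-map $\psi$ of this interval, with $\psi(0)=0$ and $\psi'(0)=\Lambda>1$. Now $\psi(x)>x$ for small $x>0$, while $\psi(sg_+)\le sg_+$. Hence $\psi$ has a positive fixed point. In the same way it has a negative one.

Suppose that two fixed rays, with matrices $Z_1,Z_2$ in the role of $Z$, define the same bridge $R$. Then $\cK(R')=Z_i^{-1/2}\cK(Q')Z_i^{-1/2}$ for $i=1,2$. All elements of $\cK(Q')$, including $Z_1$ and $Z_2$, are functions of $G$. So multiplication by $Z_1Z_2^{-1}$ preserves $\cK(Q')$. This cone contains $I$, hence all powers of $Z_1Z_2^{-1}$. It has finite diameter, so $Z_1Z_2^{-1}$ is scalar. The two rays are those of $Q(E_{\alpha,I}(Z_i))$, and therefore they coincide.\qed

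To reach the constant of Lemma \ref{LlogL} it is not enough that $\cT_NH$ be large. Its commutator with $H$ must be large too. We start from the sign matrix, the standard example for triangular truncation \cite{Kah73,Mat93}, and double the dimension.

\begin{lemma}\label{block}
For every $m\ge1$ there exist $N\in\rH_{2m,++}$, a matrix $H\in\rH_{2m}$ with extreme eigenvalues $\pm1$, and an orthonormal basis $\vv_1,\dots,\vv_{2m}$, such that $\vv_i^*H\vv_i=0$ for all $i$ and
\[\tfrac12\vv_1^*[H,\cT_NH]\vv_1\ge\tfrac2\pi\log m-3.\]
\end{lemma}
\proof Let $\ee=m^{-1/2}(1,\dots,1)^\top\in\C^m$, $N_0=\diag(r,r^2,\dots,r^m)$ and $\ii B=\cT_{N_0}(\ee\ee^*)$. As $r\to\infty$ the matrix $\ii B$ tends to $\frac1m[\sgn(i-j)]$. This is a skew-circulant matrix with eigenvalues $\frac{\ii}m\cot\frac{(2j-1)\pi}{2m}$, $j=1,\dots,m$. Its trace norm is at least
\[\frac2\pi\int_{\pi/(2m)}^{\pi/2}\cot x\,dx\ge\frac2\pi\log\frac{2m}\pi.\]
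So we can fix $r$ with $\|B\|_1\ge\frac2\pi\log m-1$. By \eqref{Tbasic}, $\ee^*B\ee=0$ and $\|B\|\le1$. Hence the matrix
\[B_0=(I-\ee\ee^*)B(I-\ee\ee^*)=B-\ee\ee^*B-B\ee\ee^*\]
satisfies $\|B_0\|_1\ge\frac2\pi\log m-3$. Let $F=\sgn B_0$, with $\sgn0=0$. Then $F\ee=0$, $\|F\|\le1$ and $\tr BF=\|B_0\|_1$. Put
\[N=\begin{bmatrix}N_0&0\\0&N_0\end{bmatrix},\qquad
H=\begin{bmatrix}0&\ee\ee^*-\ii F\\ \ee\ee^*+\ii F&0\end{bmatrix},\qquad
\vv_1=\begin{bmatrix}\ee\\0\end{bmatrix}.\]
Since $\|\ee\ee^*+\ii F\|=1$, the extreme eigenvalues of $H$ are $\pm1$. Complete $\vv_1$ to an orthonormal basis whose vectors each lie in one of the two copies of $\C^m$. Then $\vv_i^*H\vv_i=0$. The vector $H\vv_1$ is $\ee$ in the second copy. So \eqref{Tbasic} gives
\[\tfrac12\vv_1^*[H,\cT_NH]\vv_1=\Re\,\ee^*\cT_{N_0}(\ee\ee^*+\ii F)\ee=-\Re\tr\ii B(\ee\ee^*+\ii F)=\tr BF.\]\qed

\begin{theo}\label{bigex}
Let $\alpha,\beta\in\rH_{n,++,1}$ and $\gamma\in\rH_{n,++}$. Assume that $0<t<1$ and $t^2\big(\frac2\pi\delta(\beta)-6\big)\ge1$. Then there is a positive quantum channel $Q$ with $\tau(Q)=t$ such that $\Phi_{\alpha,\beta,\gamma}$ has at least three fixed points, which define distinct bridges.
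\end{theo}
\proof Fix an orthonormal eigenbasis of $\beta$, with eigenvalues $\beta_j$. As in Shannon coding, we give each large eigenvalue a share of the space proportional to its size. Let $\Omega=\{j:n\beta_j\ge4\}$. This set is not empty, since $\delta(\beta)>\log4$. For $j\in\Omega$ put $m_j=\lfloor n\beta_j/4\rfloor\ge n\beta_j/8$. Then $\sum_{j\in\Omega}2m_j\le n/2$.

At least $n/2$ of the eigenvalues are at most $2/n$. Attach $2m_j-1$ of their eigenvectors to the $j$-th eigenvector, using disjoint sets for different $j\in\Omega$. On the span of these $2m_j$ vectors define $N$ and $H$ by Lemma \ref{block}, with the $j$-th eigenvector as $\vv_1$ and the others as $\vv_2,\dots,\vv_{2m_j}$. On the remaining eigenvectors let $N=I$ and $H=0$. Then $\tr\beta H=0$, $h_\pm=\pm1$ and $\|H\|_2^2\le n/2$.

The matrix $\cT_NH$ is computed block by block. By \eqref{Tbasic}, the attached eigenvectors contribute to $\frac12\tr\beta[H,\cT_NH]$ at most $\frac2n\|H\|_2\|\cT_NH\|_2\le1$ in absolute value. As $\log(n\beta_j/8)<0$ for $j\notin\Omega$, we get
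\[\tfrac12\tr\beta[H,\cT_NH]\ge\frac2\pi\sum_{j\in\Omega}\beta_j\log m_j-4\ge\frac2\pi\sum_{j=1}^n\beta_j\log\frac{n\beta_j}8-4>\frac2\pi\delta(\beta)-\frac{11}2.\]

Now split an orthonormal eigenbasis of $\alpha$ into pairs. If $n$ is odd, leave out an eigenvector of the smallest eigenvalue. Let $G$ exchange the two vectors of each pair and annihilate the vector left out. Then $\tr\alpha G=0$, $g_\pm=\pm1$ and $\tr\alpha G^2\ge1-\frac1n$.

Take $s=t$. Since $\frac2\pi\delta(\beta)/n<\frac12$,
\[\Lambda>t^2\Big(1-\frac1n\Big)\Big(\frac2\pi\delta(\beta)-\frac{11}2\Big)>t^2\Big(\frac2\pi\delta(\beta)-6\Big)\ge1.\]
Lemma \ref{constr} applies, and \eqref{thetaex} gives $\theta(Q)=(1+t)^2/(1-t)^2$. That is, $\tau(Q)=t$.\qed

The next example matches Theorem \ref{near}.

\begin{theo}\label{smallex}
Let $n\ge2$, $0<t<1$ and $\alpha=\frac1nI$. There is $\beta\in\rH_{n,++,1}$ with
\[\delta(\beta)\le n\|\beta-\tfrac1nI\|_2^2\le t^2\]
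and with the following property. For every $\gamma\in\rH_{n,++}$ there is a positive quantum channel $Q$ with $1/\tau(Q)-1>t/7$, such that $\Phi_{\alpha,\beta,\gamma}$ has at least three fixed points, which define distinct bridges. For $\gamma=I$ this channel satisfies $6/t\le b(Q)/a(Q)\le450/t$.
\end{theo}
\proof Let $k=\lfloor n/2\rfloor$ and $p=k/n\in[\frac13,\frac12]$. Let $n\beta$, $N$ and $P$ be the direct sums of $k$ copies of
\[\begin{bmatrix}1+t&0\\0&1-t\end{bmatrix},\qquad\begin{bmatrix}1&0\\0&5\end{bmatrix},\qquad\frac12\begin{bmatrix}1&1\\1&1\end{bmatrix},\]
respectively. For odd $n$ append the diagonal entries $1$, $\sqrt{13}$ and $0$. For every density matrix $\beta$, Jensen's inequality gives
\begin{equation}\label{frob}
\delta(\beta)\le\log(n\tr\beta^2)\le n\|\beta-\tfrac1nI\|_2^2.
\end{equation}
In our case the right side is $2pt^2\le t^2$.

Put $G=H=(P-pI)/\sqrt{p(1-p)}$ and $s=1-t/6$. As $\tr\alpha P=\tr\beta P=p$, we have $\tr\alpha G=\tr\beta H=0$ and $\tr\alpha G^2=\tr\beta H^2=1$. Each $2\times2$ block of $[P,\cT_NP]$ equals $\frac13\diag(1,-1)$. Hence
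\[\Lambda=s^2\Big(1+\frac t{3(1-p)}\Big)\ge\Big(1-\frac t3\Big)\Big(1+\frac t2\Big)>1.\]
Further, $1+sg_\pm h_\mp=t/6$, $1\le1+sg_+h_+\le1/p$ and $1\le1+sg_-h_-\le1/(1-p)$. So Lemma \ref{constr} gives a channel with $36/t^2\le\theta(Q)\le162/t^2$. Therefore $1/\tau(Q)-1=2/(\sqrt{\theta(Q)}-1)>t/7$, and $b(Q)/a(Q)\ge6/t$.

Let $\gamma=I$. Then $M=N$ and $\tr HN^2=0$, so $Z$ in \eqref{Qex} is scalar. For a density matrix $X$ the eigenvalues of $\hat Q(X)$ lie in $[t/6,3]$. Those of $N^2$ lie in $[1,25]$. Hence $b(Q)/a(Q)\le450/t$.\qed

\section{The thresholds}\label{sec:thr}
\textbf{Proof of Theorem \ref{main}.} \emph{1}. Let $x=\sqrt{2\delta(\beta)/\pi}$. Theorem \ref{strong} gives $1/\tau_*(\alpha,\beta)\le x+10$. If $x^2>7$, then Theorem \ref{bigex} gives $1/\tau_*(\alpha,\beta)\ge\sqrt{x^2-6}\ge x-3$. Otherwise the lower bound is trivial. The claim on $\tau_n$ follows because the supremum of $\delta$ on $\rH_{n,++,1}$ is $\log n$.

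\emph{2}. Suppose that $\delta(\alpha),\delta(\beta)\le d$ and that $\Phi_{\alpha,\beta}$ has more than one fixed point. Write $\tau=\tau(Q)$ and $\theta=\theta(Q)$. If $\tau<\frac1{20}$, then Theorem \ref{strong} gives $\tau\sqrt d\ge\frac12$, so $1/\tau-1\le2\sqrt d$. If $\tau\ge\frac1{20}$, then Theorem \ref{near} gives
\[\frac1\tau-1=\frac{1+\tau}{\tau\sqrt\theta}\le\frac{21}{\sqrt\theta}\le\frac{21}\eps\sqrt d.\]
This proves the upper bound.

For the lower bound take $\alpha=\frac1nI$. If $d\le20$, use Theorem \ref{smallex} with $t=\sqrt d/5$. If $d>20$, then $\frac2\pi d-6\ge d/3$. Choose $\beta$ with $\delta(\beta)=d$ and use Theorem \ref{bigex} with $t=\sqrt{3/d}$. Then $1/\tau(Q)-1\ge\sqrt d/3$.\qed

Every statement used in this proof holds for all $\gamma$. Taking $\gamma=\beta$ gives Theorem \ref{main} for positive definite scaling matrices.

The neighborhood in \cite[Theorem 5.1]{Fri17} is a ball in the Frobenius norm. Its radius can now be given in terms of the constants of that paper.

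\begin{corol}\label{radius}
Let $\eps$ be the absolute constant of Lemma \ref{energy}. For a positive quantum channel $Q$ on $\C^{n\times n}$ put $r(Q)=a(Q)/(b(Q)\sqrt n)$.
\begin{enumerate}
\item If $\alpha,\beta\in\rH_{n,++,1}$ are within Frobenius distance $\eps\,r(Q)$ of $\frac1nI$, then $\Phi_{\alpha,\beta}$ has a unique fixed point, and this point is attracting.
\item For every $n\ge2$ there are positive quantum channels with arbitrarily small $r(Q)$ for which uniqueness fails within Frobenius distance $450\,r(Q)$ of $\frac1nI$.
\end{enumerate}
\end{corol}
\proof Part \emph{1} follows from Theorem \ref{near}, the inequality \eqref{frob} and $\theta(Q)\le(b(Q)/a(Q))^2$. Part \emph{2} is Theorem \ref{smallex} with $\gamma=I$ and $t$ small.\qed

Two constants are left undetermined. Theorems \ref{strong} and \ref{smallex} show that the largest bound on $b(Q)/a(Q)$ which guarantees a unique fixed point of $\Phi_{\alpha,\beta}$ for all $n,\alpha,\beta$ lies between $\frac32$ and $450$, and we do not know its value. We also do not know whether $\sup_n(1/\tau_{n,d}-1)/\sqrt d$ has a limit as $d\to0$. As $d\to\infty$ its limit is $\sqrt{2/\pi}$, by part \emph{1} of Theorem \ref{main}.

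\end{document}
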